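\documentclass[11pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\widetilde{\mathbf{S}}}
\newcommand{\cA}{\mathcal{A}}

\title{The Price of Pairwise Common Randomness:\\ Optimal Differentially Private Aggregation\\ on Every Key Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common randomness shared by pairs of clients allows the noise that protects their updates to cancel at an untrusted server. In this work, we determine how much common randomness and how much communication this requires, for every connected pattern of pairs and for accuracies ranging from the local to the central model of differential privacy. Suppose that $n$ clients hold binary updates and share independent keys along the edges of a connected graph, and let $N(r)$ be the number of balls of radius $r$ needed to cover the graph. For a fixed privacy budget, estimating the sum with mean square error $n/R$ takes $\Theta(\sum_{r\le R}N(r))$ key bits and $\Theta(\sum_{r\le R}N(r))$ transmitted bits per model parameter. The upper bound is achieved by a one-round mechanism with pure differential privacy. The lower bound holds for arbitrary encoders and decoders, any number of rounds, approximate privacy, and joint coding across parameters. In particular, trusted-server accuracy is impossible with one partner per client, and costs a constant number of bits per client, on average, with three. On a ring, where each client has two partners, we also find the leading constant: the cost is $(\frac14+o(1))\log_2n$ bits per client.
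\end{abstract}

\section{Introduction}
In federated learning (FL), a server repeatedly aggregates updates computed by many clients on their own data. Differential privacy (DP) \cite{dwork} limits what this process reveals. A trusted server can release the sum of $n$ bits with mean square error (MSE) $O(1)$. If the server is untrusted and the clients randomize independently, the MSE is $\Omega(n)$ \cite{bno,css}.

Keys shared by pairs of clients can close this gap. Secure aggregation masks each update modulo an integer that grows polynomially with $n$ \cite{bonawitz,bell,kls}, and so uses $\Theta(\log n)$ bits per client and parameter, even for one-bit updates. Other mechanisms add pairwise cancelling Gaussian noise \cite{gopa,decor,vithana}. Pathegama et al.\ \cite{pathegama} recently approached the optimal central error under pure DP using correlated noise, and left open how to generate that noise efficiently. The keys and messages in these noise-based mechanisms are real numbers.

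Salehi et al.\ \cite{corbin} made the number of bits the central concern. Their CorBin-FL mechanism matches the clients in pairs, and each pair uses a few common random bits per parameter to correlate its one-bit quantizers. They propose larger alphabets and correlation among more than two clients as the next steps. This raises a basic question: \emph{what accuracy can a few bits of pairwise common randomness buy, and how does the answer depend on who shares them with whom?}

Existing converse results do not answer this question. Those of \cite{vithana,pathegama} concern additive noise and place no limit on bits. Key and message rates are known for several secure summation problems over finite fields \cite{zhaosun,chou,zhangring}, where a sum is no longer than an input. The bounds of \cite{bno} and of the trust-graph model \cite{trust} are driven by collusion. Very short messages suffice if a trusted shuffler is available \cite{shuffle}. Topology is known to affect non-private communication over a network \cite{crr}, but in our setting every client can broadcast, so any effect of topology is due to privacy alone.

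In this work, we answer the question for every connected key graph, up to constants that depend only on the privacy budget. The contributions are as follows:
\begin{itemize}[leftmargin=*]
\item We prove an information inequality for sequences of bits that are individually uncertain but have a predictable sum. (Proposition \ref{prop:core})
\item We give a one-round mechanism whose key and communication costs are bounded by the sum of the covering numbers of the graph. (Algorithm \ref{alg} and Theorem \ref{th:ach})
\item Our main result is that no protocol improves on either cost by more than a constant factor, on any connected graph, even if the other resource is unlimited. (Theorem \ref{th:conv} and Corollary \ref{cor})
\item We evaluate the cost for standard graphs and find its leading constant on the ring. (Table \ref{tab} and Theorem \ref{th:ring})
\end{itemize}

\textit{Notation:} We write $[k]=\{1,\dots,k\}$. Bold letters denote vectors and arrays. Costs are measured in bits, while $H$ and $I$ are in nats. A variable with law $\mathrm{DLap}(\theta)$ takes the value $z\in\mathbb Z$ with probability proportional to $e^{-\theta|z|}$. Its mean absolute value is at most $1/\theta$, and its variance, denoted by $\nu(\theta)$, is at most $2/\theta^2$.

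\section{Preliminaries}
\subsection{Aggregation with Pairwise Keys}
The $n$ clients are the vertices of a \emph{key graph} $G=(\mathcal V,\mathcal E)$. Client $v$ holds $m$ bits $x_{v,a}$, $a\in[m]$, one for each model parameter. These may be votes, indicators, or quantized updates. In the last case, the quantization error is additional to the error studied here.

The endpoints of each edge $e$ share a discrete key $K_e$, which may be constant. Every client has private coins, and there are public coins $U$. The keys and coins are mutually independent and do not depend on the inputs.

A \emph{protocol} proceeds in steps. At each step, $U$ and the bits sent so far determine whether the protocol stops and, if not, which client speaks. That client broadcasts one bit, computed from the public history and its own input, keys and coins. The \emph{transcript} $Y$ consists of $U$ and all the bits sent. In a \emph{one-round} protocol, each client sends a single prefix-free message that does not depend on the other messages.

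The \emph{key cost} is the total entropy of the keys, in bits. The \emph{communication cost} is the expected number of bits sent, maximized over the inputs. Public coins are free.

\subsection{Privacy and Utility}
A protocol is \emph{$(\epsilon,\delta)$-private} if
\[
P_{\mathbf x}(Y\in\mathcal T)\le e^\epsilon P_{\mathbf x'}(Y\in\mathcal T)+\delta
\]
for all events $\mathcal T$ and all inputs $\mathbf x,\mathbf x'$ that differ in one entry. This is parameter-level privacy, as in \cite{corbin}, but it is required of the server's entire view. The protocol has \emph{error} $\sigma^2$ if there are estimators $\widehat S_a(Y)$ with
\[
\E_{\mathbf x}\Big(\widehat S_a-\sum_vx_{v,a}\Big)^2\le\sigma^2\qquad\text{for all $\mathbf x$ and $a$.}
\]
For comparison, a trusted server using the geometric mechanism \cite{grs} has error $\nu(\epsilon)$.

In all converse arguments the input $\bX$ is uniformly random. We use two elementary facts.
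\begin{enumerate}[label=F\arabic*.]
\item \textbf{Factorization.} Given $Y$, the law of $(\bX,\bK)$ is proportional to
\[
\prod_eP(k_e)\prod_v\phi_v\big(\mathbf x_v,(k_e)_{e\ni v}\big),
\]
where $\phi_v$ is the probability that the coins of $v$ agree with the transcript. Hence, if the keys of some edges are revealed and those edges are deleted, then groups of clients with no edge between them have independent inputs and keys. This remains true after revealing information generated separately within each group.
\item \textbf{Residual uncertainty.} In an $(\epsilon,\delta)$-private protocol,
\[
\E\,\Var(X_{v,a}\mid Y,\text{ all other entries of }\bX)\ge\gamma:=\tfrac14(1-\delta)e^{-\epsilon}.
\]
To see this, fix the other entries and let $f_0,f_1$ be the two densities of $Y$. The expected variance is $\frac12\int f_0f_1/(f_0+f_1)\ge\frac14\int\min(f_0,f_1)$. Privacy, applied to the event $\{f_0>f_1\}$, gives $1\le e^\epsilon\int\min(f_0,f_1)+\delta$.
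\end{enumerate}

\subsection{The CorBin-FL Mechanism}
The key graph of CorBin-FL is a perfect matching. Its privacy guarantee concerns one message at a time, whereas the server sees both messages of a pair. Under the definition above, a matching cannot improve the order of the local-model error. By F1 the $n/2$ pair sums are independent given $Y$, and by F2 each has expected conditional variance at least $\gamma$. Thus $\sigma^2\ge\gamma n/2$, however long the keys and messages are. From now on, $G$ is connected.

\section{The Correlation Forced by Privacy and Accuracy}
From the server's point of view, privacy makes each input bit uncertain, while accuracy makes their sum predictable. The bits must therefore be negatively correlated, and by F1 all of this correlation passes through the keys. The following proposition measures its cost when the bits are arranged on a line.

Let $\bB=(B_1,\dots,B_k)$ be random bits and let $F$ be a random variable. Let $\cA_p\subseteq[k]$ contain each index with probability $p$, independently of everything else. We regard the bits in $\cA_p$ as hidden, and define
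\begin{equation}\label{eq:pi}
\pi_i(p)=P\big(B_i=1\mid F,\cA_p,(B_j)_{j\notin\cA_p\cup\{i\}}\big),\qquad
\omega(p)=\frac1k\sum_{i=1}^k\E\big[\pi_i(p)(1-\pi_i(p))\big].
\end{equation}
We call $Z_1,\dots,Z_{k-1}$ \emph{separators} if, for each $t$, the vectors $(B_i)_{i\le t}$ and $(B_i)_{i>t}$ are independent given $(F,Z_t)$.

\begin{Proposition}\label{prop:core}
For any separators and any $p$ with $T:=\ln(1/p)>1$,
\[
\sum_{t=1}^{k-1}I(Z_t;\bB\mid F)\ \ge\ k\big(\omega(p)T-2T^{5/6}\big)-\frac1p\,\E\,\Var\Big(\sum_iB_i\,\Big|\,F\Big).
\]
\end{Proposition}

The proof is in Appendix \ref{app:core}. The idea is to reveal the bits in random order. When a fraction $q$ is still hidden, the covariances among the hidden bits must cancel a total variance of order $kq$. Consecutive hidden bits are about $1/q$ apart, so each covariance can be charged to order $1/q$ separators. Every halving of $q$ therefore costs $\Omega(k)$ information.

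The proposition is a lower bound on Wyner's common information \cite{wyner}, summed over cuts. Its proof uses the area identity for erasures \cite{akt} and the pinning argument of \cite{montanari,rt}. A related tension between small fluctuations and local uncertainty underlies the rigidity of point processes \cite{gp}.

\section{The ForestMask Mechanism and Its Optimality}
Let $N(r)$ be the least number of balls of radius $r$, in the graph distance, that cover $G$. Thus $N(0)=n$. Define
\[
\Lambda_G(R)=\sum_{r=0}^{\lfloor R\rfloor}N(r).
\]

\subsubsection{The Mechanism}
A \emph{ranked forest} is a rooted spanning forest of $G$ with positive integer ranks $h(v)$ that strictly increase from child to parent. Algorithm \ref{alg} places cancelling noise on the edges of such a forest. A change in one input is absorbed by shifting the noise along the path to the root, an argument used for Gaussian noise in \cite{gopa}. Since the noise on an edge is scaled by its rank, only clients of high rank need long keys or messages. The design problem is to make such clients rare.

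\begin{algorithm}[t]
\caption{ForestMask (run independently for each parameter)}
\label{alg}
\textbf{Inputs:} Ranked forest, budget $\epsilon$, slack $\eta\in(0,\frac12]$, bits $(x_v)_{v\in\mathcal V}$
\begin{algorithmic}[1]
\STATE Each root $v$ privately draws $K_v\sim\mathrm{DLap}((1-\eta)\epsilon)$
\STATE Each other client $v$ shares $K_v\sim\mathrm{DLap}\big(\eta\epsilon/(2h(v)^2)\big)$ with its parent
\STATE Client $v$ sends $Y_v=x_v+K_v-\sum_{u\text{ child of }v}K_u$, using an Elias code \cite{elias}
\STATE The server outputs $\sum_vY_v$
\end{algorithmic}
\end{algorithm}

\subsubsection{Privacy-Utility Guarantees}
The following theorem is proved in Appendix \ref{app:ach}.

\begin{Theorem}\label{th:ach}
Let $G$ be connected, $\epsilon>0$, $\eta\in(0,\frac12]$ and $1\le R\le n$. There is a ranked forest for which Algorithm \ref{alg} is $(\epsilon,0)$-private and unbiased, with error $\lceil n/R\rceil\,\nu((1-\eta)\epsilon)$. Its key cost and its communication cost are both
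\[
O\Big(m\Lambda_G(R)+mn\log\big(1+\tfrac1{\eta\epsilon}\big)\Big),
\]
where the implied constant is absolute.
\end{Theorem}

\subsubsection{Optimality}
The main result is a matching converse.

\begin{Theorem}\label{th:conv}
For every $\epsilon>0$ and $\delta\in[0,1)$ there are $c,R_0>0$ with the following property. Let $G$ be any connected graph on $n$ vertices, let $m\ge1$, and let $R_0\le R\le n$. Every $(\epsilon,\delta)$-private protocol on $G$ with error $n/R$ has key cost at least $c\,m\Lambda_G(R)$ and communication cost at least $c\,m\Lambda_G(R)$.
\end{Theorem}

The proof is in Appendix \ref{app:conv}. A large covering number at some scale means that the graph has many long, thin pieces at that scale, and Proposition \ref{prop:core} applies to each piece. The difficulty is that one edge lies in pieces of many scales, and a protocol might reuse its key for all of them. We rule this out with a chain rule that divides the information in each breadth-first cut into one share per scale.

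\begin{Corollary}\label{cor}
Fix $\epsilon>0$ and $\delta\in[0,1)$. For every connected $G$, every $m$, and $\max(1,8/\epsilon^2)\le\sigma^2\le n/R_0$, the least key cost and the least communication cost of an $(\epsilon,\delta)$-private protocol with error $\sigma^2$ are both
\[
\Theta\big(m\Lambda_G(n/\sigma^2)\big).
\]
The constants depend only on $\epsilon$ and $\delta$, and a single one-round protocol achieves both bounds.
\end{Corollary}
\begin{proof}
The lower bounds are Theorem \ref{th:conv}. For the upper bounds, use Theorem \ref{th:ach} with $\eta=\frac12$ and $n/R=\min(n,\lfloor\epsilon^2\sigma^2/8\rfloor)$. Then $R=O(n/\sigma^2)$. Since $N$ is non-increasing, $\Lambda_G(R)=O(\Lambda_G(n/\sigma^2))$.
\end{proof}

Thus interaction, approximate privacy and coding across parameters save at most a constant factor.

\section{Analysis of Specific Key Graphs}
Table \ref{tab} evaluates Corollary \ref{cor} at constant error. Constant cost is possible on a family of graphs exactly when $\sum_{r\le n}N(r)=O(n)$. This holds for the square grid, although its algebraic connectivity, which governs the privacy bound of \cite{decor}, tends to zero. It also holds for the complete binary tree. Three partners and $O(1)$ bits per client, on average, therefore bring the error within any fixed factor greater than one of $\nu(\epsilon)$.

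\begin{table}[h]
\centering
\caption{Optimal average cost per client and parameter at trusted-server accuracy}
\label{tab}
\begin{tabular}{lll}
\hline
Key graph & $N(r)$ for $r\ge1$ & Key bits, and bits sent\\
\hline
Path or ring & $\lceil n/(2r+1)\rceil$ & $\Theta(\log n)$\\
Ring with $w$ partners on each side & $\lceil n/(2rw+1)\rceil$ & $\Theta(1+(\log n)/w)$\\
$w\times(n/w)$ grid, $w\le\sqrt n$ & $\Theta\big(1+n/(r\min(r,w))\big)$ & $\Theta(1+(\log n)/w)$\\
Complete binary tree & $O(1+n2^{-r})$ & $\Theta(1)$\\
\hline
\end{tabular}
\end{table}

For two partners, Proposition \ref{prop:core} is sharp enough to give the leading constant. The proof is in Appendix \ref{app:ring}.

\begin{Theorem}\label{th:ring}
Fix $\epsilon>0$, let $G$ be the ring on $n$ vertices, and let $n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\delta=o(1)$, then every $(\epsilon,\delta)$-private protocol with error $n^{o(1)}$ has key cost and communication cost at least $(\frac14-o(1))\,mn\log_2n$.
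\item There is a one-round $(\epsilon,0)$-private protocol with error $O(1)$ in which the keys are uniform, and every key and message has at most $\frac14\log_2n+O(\log\log n)$ bits per parameter.
\end{enumerate}
\end{Theorem}

\section{Conclusion and Future Works}
The cost of private aggregation with pairwise common randomness was shown to be the sum of the covering numbers of the key graph, both in key bits and in transmitted bits. The results are information-theoretic and treat the privacy budget as a constant. The mechanisms assume that no client drops out or reveals its keys to the server. The converse bounds remain valid when robustness to these events is required, but need not remain tight. The price of such robustness on a general graph, and the optimal dependence on $\epsilon$ as $\epsilon\to0$, are left open.

\appendices

\section{Proof of Proposition \ref{prop:core}}\label{app:core}
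Give the indices independent uniform labels $u_i\in[0,1]$, and take $\cA_q=\{i:u_i\le q\}$. Let $F_q=(F,\cA_q,(B_j)_{j\notin\cA_q})$ and $C_{ij}=\Cov(B_i,B_j\mid F_q)$. This covariance vanishes unless $i,j\in\cA_q$.

\textbf{Step 1: Revealing the bits.} Apply the chain rule in decreasing order of labels, and condition on $u_i=q$ in the term of $B_i$. For any $Z$ this gives
\begin{align}
I(Z;\bB\mid F)&=\int_0^1\sum_iI\big(Z;B_i\mid F,\cA_q,(B_j)_{j\notin\cA_q\cup\{i\}}\big)\,dq\label{eq:area1}\\
&=\int_0^1\sum_iI(Z;B_i\mid F_q)\,\frac{dq}q.\label{eq:area2}
\end{align}

Next, fix $i$ and reveal only the other bits, in the same order. The conditional mean of $B_i$ is a martingale whose increments have total second moment at most $\frac14$. Revealing $B_j$ contributes $\Cov(B_i,B_j)^2/\Var(B_j)\ge4\Cov(B_i,B_j)^2$, computed under the current conditioning. Hence $\sum_{j\ne i}\int_0^1\E[C_{ij}^2\mid i,j\in\cA_q]\,dq\le\frac1{16}$. Summing over $i$,
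\begin{equation}\label{eq:pin}
\int_0^1\chi(q)\frac{dq}{q^2}\le\frac k{32},\qquad\text{where }\chi(q)=\E\sum_{i<j}C_{ij}^2.
\end{equation}

\textbf{Step 2: Charging covariances to separators.} Fix $q$ and a value of $F_q$. All quantities in this step are conditional on that value. Revealing individual bits preserves the separator property. So, with $\mu_i=\E[B_i\mid Z_t]$, we have $C_{ij}=\Cov(\mu_i,\mu_j)$ whenever $i\le t<j$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
4|C_{ij}|\le2\Var(\mu_i)+2\Var(\mu_j)\le I(Z_t;B_i)+I(Z_t;B_j).
\end{equation}

Let $\eta=T^{-1/6}$ and $w=(1-\eta)/(2q)$. List $\cA_q$ as $i_1<i_2<\cdots$. Set $z_1=i_1$ and $z_c=\max(i_c,z_{c-1}+2w)$, and define the disjoint intervals
\[
\mathcal J_{2c}=[z_c,z_c+w),\qquad\mathcal J_{2c+1}=[z_c+w,z_c+2w).
\]
Call a pair $(i_b,i_d)$ with $b<d$ \emph{served} if $\mathcal J_{b+d}\subseteq[i_b,i_d)$. For $y\in\mathcal J_s$, the served pairs with $b+d=s$ have no index in common, and each satisfies $i_b\le\lfloor y\rfloor<i_d$. Sum \eqref{eq:pinsker} over these pairs with $t=\lfloor y\rfloor$, and integrate over $y\in[1,k)$. This gives
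\begin{equation}\label{eq:served}
\sum_t\sum_iI(Z_t;B_i)\ge4w\sum_{(i,j)\text{ served}}|C_{ij}|.
\end{equation}

\textbf{Step 3: Few pairs are unserved.} Suppose that $(i_b,i_d)$ is unserved, and let $c=\lfloor(b+d)/2\rfloor$. Then $b\le c<d$ and $z_c\ge i_b$, so $z_c+2w>i_d$. Since $z_c=\max_{c'\le c}(i_{c'}+2w(c-c'))$, some $c'\le c$ satisfies
\[
i_d-i_{c'}<2wr,\qquad\text{where }r=d-c'.
\]
Each such $(c',d)$ accounts for at most $2r$ unserved pairs. For a given $r$, the expected number of such $(c',d)$ is at most
\[
kq\,P\big(\mathrm{Bin}(\lfloor2wr\rfloor,q)\ge r\big)\le kq\,e^{-\eta^2r/2},
\]
by the Chernoff bound, because the binomial mean is at most $(1-\eta)r$. Using $\sum_{r\ge1}re^{-\theta r}\le\theta^{-2}$, the expected number of unserved pairs is at most $8kq/\eta^4$. By Cauchy--Schwarz,
\[
\E\sum_{(i,j)\text{ unserved}}|C_{ij}|\le\eta^{-2}\sqrt{8kq\,\chi(q)}.
\]

\textbf{Step 4: Integration.} Put $s^2=\E\Var(\sum_iB_i\mid F)$. We have
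\[
2\sum_{i<j}|C_{ij}|\ge\sum_iC_{ii}-\Var\Big(\sum_iB_i\,\Big|\,F_q\Big).
\]
Conditioning reduces expected variance. So for $q\ge p$ the right side has expectation at least $kq\,\omega(q)-s^2\ge kq\,\omega(p)-s^2$. Taking expectations in \eqref{eq:served},
\[
\sum_t\sum_iI(Z_t;B_i\mid F_q)\ge\frac{1-\eta}q\Big(kq\,\omega(p)-s^2-2\eta^{-2}\sqrt{8kq\,\chi(q)}\Big).
\]
Insert this into \eqref{eq:area2} for $q\in[p,1]$. By \eqref{eq:pin} and Cauchy--Schwarz, $\int_p^1q^{-3/2}\sqrt{\chi(q)}\,dq\le\sqrt{Tk/32}$. Therefore
\[
\sum_tI(Z_t;\bB\mid F)\ge(1-\eta)k\,\omega(p)T-s^2/p-k\eta^{-2}\sqrt T.
\]
Since $\eta T=\eta^{-2}\sqrt T=T^{5/6}$ and $\omega(p)\le\frac14$, the proposition follows. \qed

The converse proofs reveal some keys to the server. The next lemma shows that most bits remain uncertain.

\begin{Lemma}\label{lem:side}
Let $\pi_i^Z(p)$ be defined by \eqref{eq:pi} with $(F,Z)$ in place of $F$, and let $\pi_i^*=P(B_i=1\mid F,(B_j)_{j\ne i})$. For every convex $1$-Lipschitz function $\psi$ on $[0,1]$,
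\[
\frac1k\sum_i\E\psi(\pi_i^Z(p))\le\frac1k\sum_i\E\psi(\pi_i^*)+\sqrt{\frac{I(Z;\bB\mid F)}{2kp}}.
\]
\end{Lemma}
\begin{proof}
For some $q\in(0,p]$, the integrand of \eqref{eq:area1} is at most $I(Z;\bB\mid F)/p$. For this $q$, Pinsker's inequality and Cauchy--Schwarz bound $\frac1k\sum_i\E|\pi_i^Z(q)-\pi_i(q)|$ by the square root above. Jensen's inequality gives $\E\psi(\pi_i^Z(p))\le\E\psi(\pi_i^Z(q))$ and $\E\psi(\pi_i(q))\le\E\psi(\pi_i^*)$. Combining the three bounds proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}
For integers $r\ge1$, define $\lambda(r)=r(N(r)-1)$.

\begin{Lemma}\label{lem:walk}
Every nonempty set $\cA\subseteq\mathcal V$ is visited by a walk with at most $6\lambda(r)+2r|\cA|$ edges. Moreover, $\lambda(r')\le12\lambda(r)$ whenever $r'\ge r$. In particular, $\lambda(r')\le12n$ for all $r'$.
\end{Lemma}
\begin{proof}
Take the centers of an optimal cover of radius $r$, and join two centers if their distance is at most $2r+1$. The resulting graph is connected, because $G$ is. So the centers lie in a connected subgraph of $G$ with at most $3\lambda(r)$ edges. Attach each vertex of $\cA$ by a path of length at most $r$, and walk around a spanning tree. This proves the first claim.

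For $r'\ge2r$, take a walk through the centers with at most $6\lambda(r)$ edges, and mark every $(r'-r)$th vertex, starting with the first. The balls of radius $r'$ around the marks cover $G$, so $N(r')\le1+12\lambda(r)/r'$. For $r\le r'<2r$, use $N(r')\le N(r)$. Finally, $\lambda(1)\le n$.
\end{proof}

\textbf{The forest.} Let $r_j=2^{2^j}$ and $s_j=r_j^4$ for $j\ge0$, and let $J$ be the least index with $s_J\ge2R$. Put $\cA_0=\mathcal V$. For $j=0,\dots,J$, take a shortest walk visiting $\cA_j$, and let $n_j$ be its number of vertices, counted with multiplicity. Then $n_j\le2n$. Cut the walk into $\lceil n_j/s_j\rceil$ segments of at most $s_j$ positions, and let $\cA_{j+1}$ be the set of last vertices of the segments. It follows that $|\cA_{J+1}|\le\lceil n/R\rceil$. For $1\le j\le J$ we have $r_j^2=s_{j-1}<2R\le2n$, so $r_j\le R$ and $|\cA_j|\le4n/r_j^2$. Lemma \ref{lem:walk} then gives $n_j\le6\lambda(r_j)+9n/r_j$.

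Give the $i$th position of each level-$j$ segment the value $s_0+\dots+s_{j-1}+i$, which is at most $2s_j$. Let $h(v)$ be the largest value of a position occupied by $v$. If $v\notin\cA_{J+1}$, such a position is not the last of its segment, since otherwise $v$ would occur at the next level with a larger value. The next vertex of the segment is thus a neighbor of larger rank, and we make it the parent of $v$. This is a ranked forest with root set $\cA_{J+1}$.

By Lemma \ref{lem:walk},
\[
\sum_{r_{j-1}<r\le r_j}N(r)\ge\frac{\lambda(r_j)}{12}\sum_{r_{j-1}<r\le r_j}\frac1r=\Omega(\lambda(r_j)\log r_j).
\]
Since $\sum_j(\log r_j)/r_j<\infty$ and $\Lambda_G(R)\ge n$, we obtain
\begin{equation}\label{eq:rank}
\sum_v\log(1+h(v))\le\sum_{j=0}^Jn_j\log(1+2s_j)=O(\Lambda_G(R)).
\end{equation}

\textbf{Privacy.} For fixed inputs, the map from noise to messages is a bijection: $K_v$ is the sum of $Y_u-x_u$ over the subtree of $v$. Fix the messages and change $x_v$. This shifts $K_u$ by one for each $u$ on the path from $v$ to its root, and changes nothing else. The ranks on this path are distinct, so the log-likelihood changes by at most $(1-\eta)\epsilon+\eta\epsilon\sum_{h\ge1}1/(2h^2)\le\epsilon$.

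\textbf{Error and cost.} The output equals $\sum_vx_v$ plus the noise of the roots. This gives unbiasedness and the stated error. An Elias code represents $z\in\mathbb Z$ with $O(\log(2+|z|))$ bits, and each $K_v$ occurs in at most two messages. For one parameter, the total length of all keys and messages is therefore $O(\sum_v\log(2+|K_v|))$. Since $\E|K_v|\le2h(v)^2/(\eta\epsilon)$, Jensen's inequality and \eqref{eq:rank} bound its expectation as claimed. The entropy of a key is at most its expected code length. \qed

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}
Write the smaller of the two costs as $bmn$, and assume that it is finite. We show that $\Lambda_G(R)=O(bn)$. Throughout this appendix, constants depend only on $\gamma$. We take $R_0=4/\gamma^2$.

\textbf{Step 1: The bound $b\ge\gamma$.} A bit with variance $z$ has entropy between $2z$ and $2\sqrt z$. By F2 and the chain rule, $H(\bX\mid Y)\ge2\gamma mn$. By F1 the clients are independent given $(Y,\bK)$, so $\sum_v\E\Var(X_{v,a}\mid Y,\bK)\le n/R$ for each $a$. Hence $H(\bX\mid Y,\bK)\le2mn/\sqrt R\le\gamma mn$. The key cost is therefore at least $I(\bK;\bX\mid Y)\ge\gamma mn$, and the communication cost is at least $I(\bX;Y\mid\bK,U)\ge\gamma mn$.

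\textbf{Step 2: Dividing the cost among scales.} Fix a vertex $o$. For $t\in\mathbb Z$, let \emph{layer} $t$ consist of the vertices at distance $t$ from $o$. Let \emph{cut} $t$ consist of the edges between layers $t$ and $t+1$, and let $Z_t$ be the keys on this cut. Let $\Xi_t$ consist of $\bX$, all coins, and all keys outside cut $t$. Define
\[
c_t=I(Z_t;Y,\Xi_t)=I(Z_t;Y\mid\Xi_t).
\]
Clearly $c_t\le H(Z_t)$. Given $\Xi_t$, a bit sent from outside layers $t$ and $t+1$ is determined by the earlier bits. So $c_t$ is also at most the expected number of bits sent from these two layers. In either case,
\begin{equation}\label{eq:budget}
\sum_tc_t\le2bmn.
\end{equation}

Let $D$ be a large integer constant. Put $\ell_0=\lceil b\rceil+2$ and $\ell_j=\ell_{j-1}^D$. Let $J$ be the largest $j\ge1$ with $\ell_j^3\le R$, or $J=0$ if there is none. For an offset $\tau\in[\ell_J]$, let $Z^{(j)}=(Z_t)_{t\equiv\tau\ (\mathrm{mod}\ \ell_j)}$, and define
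\[
\Delta_j=\sum_{t\not\equiv\tau\ (\mathrm{mod}\ \ell_0)}I\big(Z_t;Z^{(j-1)}\mid Y,Z^{(j)}\big),\qquad j\in[J].
\]
The collections $Z^{(j)}$ are nested. By the chain rule, the terms with a given $t$ sum to at most $I(Z_t;Z^{(0)}\mid Y)\le c_t$. Thus, for every $\tau$,
\begin{equation}\label{eq:scales}
\sum_{j=1}^J\Delta_j\le2bmn.
\end{equation}

\textbf{Step 3: Counting long pieces.} Fix $j\in[J]$, and write $\ell=\ell_{j-1}$ and $L=\ell_j$. Delete the cuts $t\equiv\tau\pmod L$, and call the remaining connected components \emph{pieces}. Each piece lies in a \emph{slab} of $L$ consecutive layers. A piece is \emph{crossing} if it meets all $L$ layers of its slab. Let $Q$ be the number of crossing pieces. We claim that
\begin{equation}\label{eq:geom}
QL\ge\lambda(8L^2)/8-n/L.
\end{equation}

Take a maximal set of vertices at pairwise distances greater than $8L^2$. It has at least $N(8L^2)$ elements, and at most one of them is within distance $4L^2$ of $o$. From each of the others, follow a shortest path toward $o$ for $2L^2$ steps. Each of these paths traverses at least $L$ full slabs, so it meets at least $L$ crossing pieces.

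Distinct paths are more than $4L^2$ apart. Suppose that a piece $\mathcal P$ meets two or more paths. Since $\mathcal P$ is connected, it has at least $L^2$ vertices within distance $L^2$ of each of them, and these vertex sets are disjoint. So every piece meets at most $1+|\mathcal P|/L^2$ paths. Counting incidences gives $(N(8L^2)-1)L\le Q+n/L^2$, which is \eqref{eq:geom}.

Call $j$ \emph{heavy} if $\lambda(8L^2)\ge16n/\ell$. For heavy $j$ and every $\tau$, \eqref{eq:geom} gives
\begin{equation}\label{eq:heavy}
QL\ge\lambda(8L^2)/16\ge n/\ell.
\end{equation}

\textbf{Step 4: The cost of a heavy scale.} Let $j$ be heavy. By \eqref{eq:budget} and Markov's inequality, at least half of the offsets satisfy $\sum_{t\equiv\tau\ (\mathrm{mod}\ L)}c_t\le4bmn/L$. Fix such an offset. The chain rule and $b\le\ell$ give
\begin{equation}\label{eq:leak}
I(Z^{(j)};\bX,Y)\le4mn\ell/L.
\end{equation}
We prove that
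\begin{equation}\label{eq:delta}
\Delta_j\ge\tfrac12mQL\ln\ell.
\end{equation}

Fix $s\in[\ell]$ not divisible by $\ell_0$. There are at least $\ell/2$ choices. The cuts $t\equiv\tau+s\pmod\ell$ divide each crossing piece $\mathcal P$ into $k=L/\ell+1$ nonempty \emph{blocks} $\mathcal P_1,\dots,\mathcal P_k$, in order of distance from $o$. Let $Z_{\mathcal P,i}$ be the keys between $\mathcal P_i$ and $\mathcal P_{i+1}$. By \eqref{eq:heavy}, the total number of blocks satisfies
\begin{equation}\label{eq:blocks}
Qk\ge n/\ell^2.
\end{equation}

We now reduce each block to one bit per parameter. Draw fresh independent fair bits $B_{\mathcal P,i,a}$, and set
\[
\widetilde S_{\mathcal P,i,a}=\sum_{v\in\mathcal P_i}X_{v,a}-B_{\mathcal P,i,a}.
\]
Once $\widetilde S_{\mathcal P,i,a}$ is revealed, the block sum equals $B_{\mathcal P,i,a}$ up to a known shift. Let $\bB_a$ and $\bS_a$ collect these variables over all blocks, and define
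\[
W=(Y,Z^{(j)}),\qquad F_a^-=\big(Y,\bS_a,(\bS_{a'},\bB_{a'})_{a'<a}\big),\qquad F_a=(F_a^-,Z^{(j)}).
\]
By F1, the pieces are independent given $W$, and also given $F_a$. Again by F1, the variables $Z_{\mathcal P,i}$ are separators for $\bB_{\mathcal P,a}=(B_{\mathcal P,i,a})_{i\in[k]}$ given $F_a$. We apply Proposition \ref{prop:core} to each pair $(\mathcal P,a)$, with $p=L^{-1/2}$ and $T=\frac D2\ln\ell$. This requires three estimates.

\emph{(i) The sums are predictable.} By independence of the pieces, for each $a$,
\[
\sum_{\mathcal P}\E\Var\Big(\sum_iB_{\mathcal P,i,a}\,\Big|\,F_a\Big)\le\E\Var\Big(\sum_{v\in\mathcal V}X_{v,a}\,\Big|\,F_a\Big)\le\frac nR\le Qkp.
\]
The last inequality uses \eqref{eq:blocks} and $R\ge L^3$.

\emph{(ii) The bits are uncertain.} Consider $B=B_{\mathcal P,i,a}$, conditioned on $F_a^-$ and on the other entries of $\bB_a$. Choose $v\in\mathcal P_i$, and reveal in addition every entry of $\bX$ except $X_{v,a}$. The conditioning then amounts to $Y$, those entries, the difference $X_{v,a}-B$, and irrelevant independent bits. The difference is zero with probability $\frac12$, independently of $(\bX,Y)$, and in that case $B=X_{v,a}$. By F2, the expected conditional variance of $B$ is at least $\gamma/2$.

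Apply Lemma \ref{lem:side} to the $Qk$ bits $\bB_a$, with $F=F_a^-$, $Z=Z^{(j)}$ and $\psi(\pi)=-\pi(1-\pi)$. Given $F_a$, the bits of other pieces do not affect the posterior of a bit of $\mathcal P$. So the lemma bounds the average of the quantities $\omega_{\mathcal P,a}(p)$ in Proposition \ref{prop:core}. The chain rule gives $\sum_aI(Z^{(j)};\bB_a\mid F_a^-)\le I(Z^{(j)};\bX,Y)$. Using \eqref{eq:leak}, \eqref{eq:blocks} and concavity of the square root,
\[
\frac1{mQ}\sum_{\mathcal P,a}\omega_{\mathcal P,a}(p)\ge\frac\gamma2-\sqrt{\frac{2\ell^3}{\sqrt L}}\ge\frac\gamma4
\]
when $D$ is large enough.

\emph{(iii) The information belongs to scale $j$.} The blocks $\mathcal P_i$ and $\mathcal P_{i+1}$ contain all of $\mathcal P$ between the two cuts $t\equiv\tau\pmod\ell$ that enclose $Z_{\mathcal P,i}$. By F1, the entries of $(\bS,\bB)$ in all other blocks are therefore independent of $Z_{\mathcal P,i}$ given $(Y,Z^{(j-1)})$. The entries in a block $\mathcal P_{i'}$ have total entropy at most $m\ln(2+2|\mathcal P_{i'}|)$. The chain rule and data processing give
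\begin{align*}
\sum_aI(Z_{\mathcal P,i};\bB_{\mathcal P,a}\mid F_a)&\le I(Z_{\mathcal P,i};\bS,\bB\mid W)\\
&\le I(Z_{\mathcal P,i};Z^{(j-1)}\mid W)+m\sum_{i'\in\{i,i+1\}}\ln(2+2|\mathcal P_{i'}|).
\end{align*}
By concavity and \eqref{eq:blocks}, the last terms sum, over $\mathcal P$ and $i$, to at most $2mQk\ln(2+2\ell^2)$. The variables $Z_{\mathcal P,i}$ on a given cut $t$ are independent given $W$. Hence their terms $I(Z_{\mathcal P,i};Z^{(j-1)}\mid W)$ sum to at most $I(Z_t;Z^{(j-1)}\mid W)$.

Summing Proposition \ref{prop:core} over $(\mathcal P,a)$ and using (i)--(iii), we obtain
\[
\sum_{t\equiv\tau+s\ (\mathrm{mod}\ \ell)}I(Z_t;Z^{(j-1)}\mid W)\ge mQk\Big(\frac\gamma4T-2T^{5/6}-1-2\ln(2+2\ell^2)\Big).
\]
Choose $D$ so large that the bracket is at least $\ln\ell$ for all $\ell\ge2$. Summing over $s$ and using $k\ge L/\ell$ proves \eqref{eq:delta}.

\textbf{Step 5: Summing the scales.} Put $\rho_j=8\ell_j^2$. By \eqref{eq:heavy} and \eqref{eq:delta}, for heavy $j$ the average of $\Delta_j$ over $\tau$ is at least $\frac1{64}m\lambda(\rho_j)\ln\ell_{j-1}$. For the other $j$ we have $\lambda(\rho_j)<16n/\ell_{j-1}$, and $\sum_j(\ln\ell_j)/\ell_j=O(1)$. Averaging \eqref{eq:scales} over $\tau$ therefore gives
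\begin{equation}\label{eq:final}
\sum_{j=1}^J\lambda(\rho_j)\ln\ell_{j-1}\le128bn+O(n).
\end{equation}

Finally, $\Lambda_G(R)\le2n+\sum_{1\le r\le R}\lambda(r)/r$ and $R<\ell_{J+1}^3$. Assign each $r$ to the largest $j\in[J]$ with $\rho_j\le r$, if there is one. By Lemma \ref{lem:walk}, the terms assigned to $j$ sum to $O(\lambda(\rho_j)\ln\ell_{j+1})=O(\lambda(\rho_j)\ln\ell_{j-1})$. The unassigned terms sum to $O(n\ln\ell_1)=O(n\ln(b+3))$. By \eqref{eq:final} and Step 1,
\[
\Lambda_G(R)=O((1+b)n)=O(bn).
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{th:ring}}\label{app:ring}
\subsection{Converse}
Let $I^*=I(\bK;\bX,Y)=I(\bK;Y\mid\bX,U)$. Both costs are at least $I^*/\ln2$, so we may assume that $I^*\le mn\ln n$. The keys are independent, so $\sum_eI(K_e;\bX,Y)\le I^*$. Hence some key $K_0$ satisfies $I(K_0;\bX,Y)\le m\ln n$. Delete its edge, and let $K_t$ be the key between clients $t$ and $t+1$ on the remaining path. Write $\bX_a$ for the inputs of parameter $a$. Independence of the keys and the chain rule give
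\[
I^*\ge\sum_a\sum_{t=1}^{n-1}I(K_t;\bX_a\mid Y,\bX_{<a},K_0).
\]
All but a fraction $1/\ln n$ of the parameters satisfy $I(K_0;\bX_a\mid Y,\bX_{<a})\le\ln^2n$. Fix such an $a$, put $F=(Y,\bX_{<a},K_0)$, and drop the index $a$. It suffices to prove
\begin{equation}\label{eq:ringgoal}
\sum_tI(K_t;\bX\mid F)\ge(\tfrac14-o(1))\,n\ln n.
\end{equation}
Proposition \ref{prop:core} yields the constant $\frac14$ for bits whose posterior is nearly fair. We produce such bits by rejection sampling.

Fix large integers $g$ and $J$. Give the clients independent uniform labels $\mathbf u=(u_i)$. For $j\in[J-1]$, define
\[
p_j=n^{-j/J},\qquad F_j=\big(F,\mathbf u,(X_i)_{u_i>p_j}\big),\qquad
\pi_{i,j}=P\big(X_i=1\mid F,\mathbf u,(X_{i'})_{i'\ne i,\,u_{i'}>p_j}\big).
\]
Let $\kappa=1/(1+e^\epsilon)$, and let $\bar\pi_{i,j}$ be the point of $[\kappa,1-\kappa]$ nearest to $\pi_{i,j}$. For $j\in[J-2]$, put $d_{i,j}=|\pi_{i,j+1}-\bar\pi_{i,j}|$ and $d_j=\frac1n\sum_i\E d_{i,j}$. The variable $d_{i,j}$ is independent of $u_i$.

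Let $\psi$ be the distance to $[\kappa,1-\kappa]$. In the notation of F2, the expected value of $\psi$ at the posterior of an entry is
\[
\frac\kappa2\int\big[(f_1-e^\epsilon f_0)_++(f_0-e^\epsilon f_1)_+\big]\le\delta.
\]
Jensen's inequality and Lemma \ref{lem:side}, with $Z=K_0$, now give $\frac1n\sum_i\E|\pi_{i,j}-\bar\pi_{i,j}|=o(1)$. Also, $\pi_{i,j}$ is a martingale in $j$ whose increments have total second moment at most $\frac14$. Therefore
\begin{equation}\label{eq:dj}
\sum_{j=1}^{J-2}d_j\le\tfrac12\sqrt J+o(1).
\end{equation}

Fix $j\in[J-2]$. Form $k=\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell=g\lceil g/p_j\rceil$. A \emph{candidate} is a client $i$ among the first $\ell/g$ of its block with $p_{j+1}<u_i\le p_j$. For a candidate, $\bar\pi_{i,j}$ is a function of $F_j$. Using fresh coins, mark each candidate with probability $\kappa/\bar\pi_{i,j}$ if $X_i=1$, and with probability $\kappa/(1-\bar\pi_{i,j})$ if $X_i=0$. In each block, \emph{select} the first marked candidate. Let $\bB\in\{0,1\}^k$ list the selected inputs, with value $0$ for a block without a selection. Let $F'$ consist of $F_j$, the marks, and all unselected inputs with $u_i>p_{j+1}$.

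Given $F_j$, the likelihood of the marks is a product over clients, so F1 still holds given $F'$. Thus, for each $s$ with $\ell/g<s\le\ell$, the keys $K_s,K_{\ell+s},\dots,K_{(k-2)\ell+s}$ are separators for $\bB$. The marks are generated from $F_{j+1}$, so
\[
I(K_t;\bB\mid F')\le I(K_t;F_{j+1}\mid F_j).
\]
Up to a function of $F'$, the sum of the entries of $\bB$ equals $\sum_iX_i-\sum_{u_i\le p_{j+1}}X_i$. Its expected conditional variance is at most $2\sigma^2+np_{j+1}/2$, which is at most $np_{j+1}$ for large $n$.

Each candidate is marked with probability at least $\kappa$. So, for large $n$, a block has no selection with probability at most $e^{-\kappa g/2}$. Suppose that $i$ is selected. Given $F'$ and the rest of $\bB$, the odds of $X_i=1$ are $\alpha:\beta$, where
\[
\alpha=\frac{\pi_{i,j+1}}{\bar\pi_{i,j}},\qquad\beta=\frac{1-\pi_{i,j+1}}{1-\bar\pi_{i,j}}.
\]
Since $\alpha+\beta\ge1$ and $|\alpha-\beta|\le2d_{i,j}/\kappa$, the conditional variance of $X_i$ is at least $\frac14-d_{i,j}/(2\kappa)$. The expected sum of $d_{i,j}$ over all candidates is at most $np_jd_j\le2g^2kd_j$. Hence, for every $p$,
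\[
\omega(p)\ge\tfrac14-e^{-\kappa g/2}-g^2d_j/\kappa.
\]
Apply Proposition \ref{prop:core} with $p=n^{-1/J}$. Its variance term is at most $np_j\le2g^2k=o(k\ln n)$. Summing over $s$ gives
\[
\sum_tI(K_t;F_{j+1}\mid F_j)\ge\Big(1-\frac1g\Big)\frac{n\ln n}J\Big(\frac14-e^{-\kappa g/2}-\frac{g^2d_j}\kappa-o(1)\Big).
\]
By the chain rule, the left sides sum over $j$ to at most the left side of \eqref{eq:ringgoal}. Use \eqref{eq:dj}, and let $n\to\infty$, then $J\to\infty$, and then $g\to\infty$. This proves \eqref{eq:ringgoal}.

\subsection{Achievability}
The parameters are treated independently, so take $m=1$. Let $M=\Theta(n^{1/4}\ln^2n)$ be a power of two, and let $K_1,\dots,K_{n-1}$ be uniform on $\mathbb Z_M$. Set $K_0=0$, and let client $n$ privately draw $K_n\sim\mathrm{DLap}(\epsilon/4)$. Client $i$ sets $x_i'=x_i$, except that with probability $n^{-4}$ it draws $x_i'$ uniformly from $\mathbb Z_M$. It sends:
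\begin{enumerate}
\item the residue $Y_i=x_i'+K_i-K_{i-1}\bmod M$;
\item one bit of randomized response on $x_i$, with budget $\epsilon/4$;
\item if $i<n$ is a multiple of $\lceil\sqrt n\rceil$ (a \emph{checkpoint}), two binomial counts with $\lceil C\ln n\rceil$ trials and success probabilities $\frac12+\frac14\cos\frac{2\pi K_i}M$ and $\frac12+\frac14\sin\frac{2\pi K_i}M$.
\end{enumerate}
Here $C$ is a large absolute constant. All keys and messages have the stated length.

\textbf{Error.} Let $S_i=x_1+\dots+x_i$. By Hoeffding's inequality and a union bound, the following all hold with probability $1-O(n^{-3})$:
\begin{itemize}
\item $x_i'=x_i$ for every $i$, and $|K_n|\le M/10$;
\item the counts locate each checkpoint key within circular distance $M/10$;
\item randomized response estimates, within $M/10$, the input sum on each of the intervals into which the checkpoints divide $[n]$.
\end{itemize}
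Suppose that the server knows the partial sum within $M/10$ at one checkpoint, starting from $S_0=0$. It then predicts $S_i$ within $M/5$ at the next. Since $Y_1+\dots+Y_i\equiv S_i+K_i\pmod M$, it also knows $S_i\bmod M$ within $M/10$. The representative nearest to the prediction restores accuracy $M/10$. The same argument at $i=n$ recovers the integer $S_n+K_n$ exactly. After clipping to $[0,n]$, the error is at most $\nu(\epsilon/4)+O(1/n)$.

\textbf{Privacy.} Fix $i$, the values $x'_{i'}$ for $i'\ne i$, and the messages of types 1 and 3. As a function of $z=x_i'$, their likelihood $\Phi(z)$ is positive and $M$-periodic. It is proportional to $\Phi_1(z)\Phi_2(z)$, where $\Phi_1$ is the probability of the implied residue of $K_n$, and $\Phi_2$ is the likelihood of the counts under the implied keys. The first differences of $\ln\Phi_1$ have magnitude at most $\epsilon/4$. The second differences of $\ln\Phi_2$ have magnitude at most some $\zeta=\Theta(\sqrt n\ln n/M^2)=\Theta(\ln^{-3}n)$.

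The likelihood under input $x_i$ is $(1-n^{-4})\Phi(x_i)+n^{-4}\overline\Phi$, where $\overline\Phi\ge\max_z\Phi(z)/M$ is the mean of $\Phi$. If $\Phi(1)\le e^{3\epsilon/4}\Phi(0)$, the likelihood ratio of input $1$ to input $0$ is at most $e^{3\epsilon/4}$.

Otherwise $\ln\Phi_2(1)-\ln\Phi_2(0)>\epsilon/2$, and so
\[
\ln\Phi(z+1)-\ln\Phi(z)\ge\epsilon/4-\zeta z\qquad\text{for all }z\ge0.
\]
Summing over $1\le z\le\epsilon/(8\zeta)$ gives $\max_z\Phi(z)\ge e^{\Omega(\ln^3n)}\Phi(1)$. The ratio is then at most $1+n^4Me^{-\Omega(\ln^3n)}$, which is less than $e^{3\epsilon/4}$ for large $n$.

The reverse ratio is bounded symmetrically. Averaging over the other $x'_{i'}$ preserves these bounds, and randomized response adds $\epsilon/4$. The protocol is therefore $(\epsilon,0)$-private. \qed

\end{document}
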